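# Projection Complexity of Monotone Variational Inequalities in Banach Spaces and the UMD Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many generalized projections are needed to solve a monotone variational inequality in a Banach space when the algorithm may choose the kernel of each projection. Suppose that the feasible set is bounded and the operator is monotone and Lipschitz on the whole space. In every UMD space, including $L_p$ and $W_p^m$ for all $1<p<\infty$, we reach gap $\varepsilon$ with $O(1/\varepsilon)$ Bregman projections and polynomially many operator values.

We also prove a converse for bilinear saddle problems on $E\times E^*$, where $E=L_p(0,1;Y)$ and $Y$ is reflexive. For deterministic methods that project onto the two strategy sets separately, $O(1/\varepsilon)$ projections suffice if and only if $Y$ is a UMD space. If monotone kernels are allowed, the minimax gap after $N$ projections equals a martingale constant of $Y$, and $N$ times this gap tends to the UMD constant of $Y$. In scalar $L_p$ the same holds for Bregman projections, and the limit is $\max\{p,\frac p{p-1}\}-1$. The kernels come from extremal problems for martingales, so the results concern oracle complexity.

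**Keywords**

variational inequality, monotone operator, saddle problem, generalized projection, gap function, complexity, lower bound, UMD space, martingale

## 1. Introduction

Games, equilibrium models and constrained problems for differential equations lead to variational inequalities with monotone operators. A basic example is the bilinear saddle problem

$$\min_{x\in P}\max_{\varphi\in Q}\langle\varphi,x\rangle, \tag{1}$$

where $P$ and $Q$ are nonempty closed convex subsets of the unit balls of a Banach space $E$ and of its dual $E^*$. It is the variational inequality on $P\times Q$ with the operator $A(x,\varphi)=(\varphi,-x)$.

The standard solvers descend from the extragradient method [2] and Tseng's method [3]. Nemirovski [4] obtained the estimate $O(1/\varepsilon)$ for the gap function under a strongly convex prox-function. In Banach spaces the metric projection is usually replaced by Alber's generalized projection [5, 6].

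Denysov and Semenov [1] proved the estimate $O(1/\varepsilon)$ for three such algorithms in 2-uniformly convex and uniformly smooth spaces. They pointed to two remaining difficulties. Generalized projections are hard to compute, and their class of spaces excludes $L_p$ and $W_p^m$ with $p>2$. For problem (1) the restriction is severe: by Kwapień's theorem, $E\times E^*$ can be 2-uniformly convex only if $E$ is isomorphic to a Hilbert space. For the $\ell_p$ norm with $p>2$, the best published estimate we know is $O(\varepsilon^{-p/2})$ iterations of a mirror-prox method, each requiring projections [7].

When projections are the expensive operation, it is natural to count them separately, as is done for Euclidean convex minimization in [8, 9]. Together, the two difficulties suggest a question. *In which Banach spaces do $O(1/\varepsilon)$ generalized projections suffice, if their kernels are chosen as well as possible?*

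The relevant property turns out to be unconditionality of martingale differences (UMD). We prove the following.

1. In every UMD space, $O(1/\varepsilon)$ Bregman projections suffice for bounded feasible sets and operators that are monotone and Lipschitz on the whole space. In $L_p$ and $W_p^m$ with $p>2$, the method also uses $O(\varepsilon^{-p/2})$ operator values.
2. Consider deterministic methods for (1) that project onto $P$ and $Q$ separately, and let $E=L_p(0,1;Y)$ with $Y$ reflexive. Then $O(1/\varepsilon)$ projections suffice if and only if $Y$ is a UMD space.
3. In the same setting, with monotone kernels, we identify the minimax gap exactly for every number $N\ge2$ of projections. It is asymptotic to $\beta_p(Y)/N$, where $\beta_p(Y)$ is the UMD constant, when this constant is finite. In scalar $L_p$, Bregman projections attain the same value.

Several earlier ideas are used. Martingale type governs online mirror descent [10], and the UMD property governs certain adaptive regret bounds [11]. Our potentials are built by Burkholder's method [12], in the bilinear form used by Nazarov and Treil [13]. Replacing strong convexity by a regularizer that couples primal and dual variables is the idea of Sherman's area convexity [14]. The affine cuts are those of projective splitting [15], projections with monotone kernels are warped projections [16], and the inner loop of Algorithm 1 is a form of sliding [17]. The lower bound uses a resisting oracle [18] with a chain shared between two oracles, as in [19].

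Section 2 collects facts about Banach spaces and martingales, and Section 3 fixes the complexity model. Section 4 constructs the potentials and the algorithms. Upper and lower bounds are proved in Section 5.

## 2. Preliminaries

Below, $E$ and $Y$ are nonzero real reflexive Banach spaces, and operators are identified with their graphs. Fix $p\in(1,\infty)$ and $q=p/(p-1)$. The space $L_p(Y)=L_p(0,1;Y)$ is reflexive, with dual $L_q(Y^*)$.

For $(u,\psi),(y,v)\in E\times E^*$ put

$$\pi(u,\psi)=\langle\psi,u\rangle,\qquad H(u,\psi)=\tfrac1p\|u\|^p+\tfrac1q\|\psi\|_*^q,\qquad \lambda_{y,v}(u,\psi)=\langle v,u-y\rangle+\langle\psi,y\rangle .$$

Then $|\pi|\le H$, and $\lambda_{y,v}$ is affine. If $\kappa$ is convex with conjugate $\kappa^*$ and $v\in\partial\kappa(y)$, then

$$\kappa(u)+\kappa^*(\psi)\ge\lambda_{y,v}(u,\psi). \tag{2}$$

All martingales are defined on finite probability spaces. We write $df_1=f_1$ and $df_n=f_n-f_{n-1}$. The UMD constant $\beta_p(E)\in[1,\infty]$ is the least $\beta$ such that

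$$\Big\|\sum_{n=1}^N\epsilon_n\,df_n\Big\|_p\le\beta\|f_N\|_p$$

for all $E$-valued martingales and all signs $\epsilon_n$. The space is a UMD space if this constant is finite.

We use the following facts [12, 20, 21].

- Finiteness of $\beta_p(E)$ does not depend on $p$.
- The same inequality holds for predictable multipliers $\epsilon_n\in[-1,1]$.
- $\beta_q(E^*)=\beta_p(E)$, $\beta_p(L_p(Y))=\beta_p(Y)$, and $\beta_p(\mathbb R)=\max\{p,q\}-1$.
- Every UMD space has, for some $r\ge2$, an equivalent $r$-uniformly convex norm, that is, one with modulus of convexity at least $\mathrm{const}\cdot t^r$.

The spaces $L_p$ and $W_p^m$ are UMD spaces and are $\max\{p,2\}$-uniformly convex.

**Lemma 1** ([22]). Let $E$ be $r$-uniformly convex and let $\varrho=\frac1r\|\cdot\|^r$. There is $\mu>0$ such that, for all $x,y\in E$ and $y^*\in\partial\varrho(y)$,

$$d(x,y):=\varrho(x)-\varrho(y)-\langle y^*,x-y\rangle\ge\tfrac1\mu\|x-y\|^r .$$

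The subgradient used in $d$ will always be clear from the context.

**Lemma 2.** Let $\Psi:E\times E^*\to\mathbb R$ be convex and bounded on bounded sets, with $\Psi\ge\pi$. Then there is a maximal monotone operator $M$ such that $\Psi\ge\lambda_{y,v}$ for all $(y,v)\in M$. Both $M$ and $M^{-1}$ are everywhere defined and bounded on bounded sets.

**Proof.** By Zorn's lemma, $\Psi$ majorizes a function that is minimal among convex functions $\ge\pi$. Martínez-Legaz and Svaiter [23] proved that in a reflexive space every such minimal function equals $\sup_{(y,v)\in M}\lambda_{y,v}$ for some maximal monotone $M$.

For $(y,v)\in M$ and unit vectors $e,e^*$ we obtain $\langle v,e\rangle\le\Psi(y+e,0)$ and $\langle e^*,y\rangle\le\Psi(0,v+e^*)$. So $M$ and $M^{-1}$ are bounded on bounded sets. A maximal monotone operator in a reflexive space whose inverse has this property is surjective. Apply this fact to $M$ and to $M^{-1}$. ∎

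The next statement is a form of Lyapunov's convexity theorem.

**Lemma 3** ([24]). Let $\nu_1,\dots,\nu_k$ be finite absolutely continuous signed measures on $(0,1)$, and let $(\theta_1,\dots,\theta_n)$ be a probability vector. Every measurable set $S$ has a partition $S_1,\dots,S_n$ with $\nu_j(S_i)=\theta_i\nu_j(S)$ for all $i,j$.

We now define the constant that will measure the complexity. For a martingale $Z_n=(f_n,\varphi_n)$, $1\le n\le N$, with values in $E\times E^*$, write $a_n=\mathbb E\,\pi(Z_n)$. The first term $Z_1$ may be random. For $N\ge2$ let

$$\mathfrak m_N(E)=\sup\Big\{\min_{n\text{ odd}}a_n-\max_{n\text{ even}}a_n:\ \|f_N\|_p\le1,\ \|\varphi_N\|_q\le1\Big\}.$$

Put $\sigma_n=(-1)^{n+1}$.

**Lemma 4.** There are weights $w_1,\dots,w_N\ge0$, whose odd-indexed and even-indexed terms each sum to 1, such that every martingale in $E\times E^*$ satisfies

$$\sum_{n=1}^N\sigma_nw_n\,\mathbb E\,\pi(Z_n)\le\mathfrak m_N(E)\,\mathbb E H(Z_N). \tag{3}$$

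Moreover, $\mathfrak m_N(L_p(Y))\le\mathfrak m_N(Y)$.

**Proof.** The vectors $(a_1,\dots,a_N)$ of admissible martingales form a bounded set. It is convex, because we may choose randomly between two martingales at time 1. We have $\mathfrak m_N=\sup_a\min_w\sum_n\sigma_nw_na_n$, so the minimax theorem gives one $w$ with $\sum_n\sigma_nw_na_n\le\mathfrak m_N$ for all such $a$.

By homogeneity, the left side of (3) is at most $\mathfrak m_N\|f_N\|_p\|\varphi_N\|_q$. Young's inequality gives (3).

A martingale in $L_p(Y)\times L_q(Y^*)$ gives a martingale in $Y\times Y^*$ at almost every point of $(0,1)$. Integrating (3) for $Y$ proves the last claim. ∎

## 3. Variational inequalities

Let $C\subset E$ be nonempty, closed, convex and bounded, and let $A:E\to E^*$ be monotone. Consider the problem

$$\text{find }x\in C:\quad\langle Ax,u-x\rangle\ge0\quad\forall u\in C. \tag{4}$$

As in [1, 4], the error of a point $x\in C$ is $\mathrm{Gap}(x)=\sup_{u\in C}\langle Au,x-u\rangle$. For problem (1) this is the duality gap

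$$\mathrm{Gap}(x,\varphi)=\sup_{u\in P,\ \psi\in Q}\big(\langle\psi,x\rangle-\langle\varphi,u\rangle\big).$$

A *monotone kernel* is a strictly monotone hemicontinuous map $K:E\to E^*$. The projection onto $C$ with kernel $K$ is the unique point $\hat y\in C$ such that

$$\langle K\hat y,u-\hat y\rangle\ge0\quad\forall u\in C.$$

It exists by the Browder–Hartman–Stampacchia theorem. If $K$ is the derivative of a convex function, we call it a *convex kernel*. Then $\hat y$ minimizes that function over $C$, and we speak of a *Bregman projection*.

For example, let $E$ be smooth and strictly convex, with duality map $J$. The kernel $J-Jz$ gives the Alber projection of $z$, and $J(\cdot-z)$ gives its metric projection.

A deterministic method for (1) learns about $P$ and $Q$ only through projections. At each step it selects one of the two sets and a kernel, using the previous answers. All other computations are free. Its error is the gap of its output, or $+\infty$ if the output is infeasible.

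Let $e_N^{\rm mon}(E)$ be the infimum, over methods making at most $N$ projections in total, of the worst-case error over all $P,Q$. Define $e_N^{\rm conv}(E)$ in the same way with convex kernels only. Clearly $e_N^{\rm mon}\le e_N^{\rm conv}$.

The operators produced by our constructions may be multivalued. The next lemma converts them into kernels.

**Lemma 5.** Let $M$ be maximal monotone, everywhere defined and bounded on bounded sets, and let $\delta>0$. There is a kernel, convex if $M$ is a subdifferential, with the following property. For every nonempty closed convex subset $C$ of the unit ball, the projection $\hat y$ onto $C$ determines a pair $(y,v)\in M$ such that

$$\|y-\hat y\|\le\delta,\qquad\langle v,u-y\rangle\ge-\delta\quad\forall u\in C.$$

**Proof.** Choose an equivalent smooth strictly convex norm, with duality map $J$. The Yosida approximation $M_t$ is defined by $x=x_t+tJ^{-1}M_tx$ and $(x_t,M_tx)\in M$. It is monotone and demicontinuous. In the new norm, $\|M_tx\|_*\le\inf\{\|v\|_*:v\in Mx\}$. If $M$ is a subdifferential, then $M_t$ is the derivative of a convex function [25, Chapter 2].

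Take $K=M_t+tJ$, $v=M_t\hat y$ and $y=\hat y-tJ^{-1}v$. Then $\|y-\hat y\|=O(t)$ and

$$\langle v,u-y\rangle\ge\langle v,u-\hat y\rangle\ge-t\langle J\hat y,u-\hat y\rangle\ge-O(t),$$

uniformly in $C$. It remains to take $t$ small. ∎

We describe this single projection as *calling $C$ with $M$*. Its result satisfies

$$\lambda_{y,v}(u,\psi)\ge\langle\psi,\hat y\rangle-2\delta\qquad(u\in C,\ \|\psi\|_*\le1). \tag{5}$$

Similarly, calling $Q\subset E^*$ with $M^{-1}$ gives a point $\hat v\in Q$ and a pair $(y,v)\in M$ such that

$$\lambda_{y,v}(-u,\psi)=\langle\psi-v,y\rangle-\langle v,u\rangle\ge-\langle\hat v,u\rangle-2\delta\qquad(\psi\in Q,\ \|u\|\le1). \tag{6}$$

## 4. Algorithms

Each algorithm accumulates the affine functions from (5) and (6) while keeping their sum below a convex potential on $E\times E^*$. For Bregman projections the potential is provided by the following lemma.

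**Lemma 6.** Let $\beta=\beta_p(E)<\infty$ and $c>\beta^2$. There is a convex function $B$ on $E\times E^*$, with $0\le B\le cH$, that has the following property. For every continuous affine function $\ell\le B$ there are convex functions $\kappa_1,\kappa_2$ on $E$ such that

$$\kappa_1(u)+\kappa_1^*(\psi)+\kappa_2(-u)+\kappa_2^*(\psi)\le2(B-\ell)(u,\psi)\quad\forall(u,\psi). \tag{7}$$

These functions and their conjugates are bounded on bounded sets.

**Proof.** *Step 1: a martingale inequality.* Consider a martingale on a finite tree that starts at $Z$. At each nonterminal node there are finitely many equally likely increments $(h_i,k_i)\in E\times E^*$, $1\le i\le n$, with zero sum. The node also carries a sign $\epsilon$ and a permutation $\tau$. Its *gain* is

$$\frac\epsilon n\sum_{i=1}^n\langle k_{\tau(i)},h_i\rangle .$$

Let $\Gamma$ be the sum of the gains along the random path, and let $(u^{\rm f},\psi^{\rm f})$ be the final value. We claim that

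$$\mathbb E\,\Gamma\le\beta^2\|u^{\rm f}\|_p\|\psi^{\rm f}\|_q. \tag{8}$$

We use the standard decoupling argument [20, Chapter 4]. Let $i_t$ be the index chosen at step $t$, and let $i_t'$ be an independent uniform index at the same node. We suppress the dependence of $h,k,\epsilon,\tau$ on the node.

Reveal first the unordered pair $\{i_t,i_t'\}$ and then its order. In this filtration the vectors

$$\tfrac12(h_{i_t}+h_{i_t'}),\qquad\tfrac12(h_{i_t}-h_{i_t'}),\qquad t=1,2,\dots,$$

are martingale differences with sum $\sum_th_{i_t}$. Use the multipliers $(1,-1)$ on each pair and the multiplier 0 on the starting point. This gives $\|\sum_th_{i_t'}\|_p\le\beta\|u^{\rm f}\|_p$. In $E^*$, the multipliers $(\epsilon,-\epsilon)$ give $\|\sum_t\epsilon k_{i_t'}\|_q\le\beta\|\psi^{\rm f}\|_q$.

Conditionally on the path, the indices $i_t'$ are independent and uniform. Hence $\sum_t\epsilon k_{\tau(i_t')}$ has the same distribution as $\sum_t\epsilon k_{i_t'}$, and

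$$\mathbb E\,\Gamma=\mathbb E\Big\langle\sum_t\epsilon k_{\tau(i_t')},\sum_th_{i_t'}\Big\rangle .$$

Hölder's inequality proves (8).

*Step 2: the potential.* Define

$$B(Z)=\inf\mathbb E\big[cH(u^{\rm f},\psi^{\rm f})-\Gamma\big]$$

over all such trees starting at $Z$. The trivial tree, (8) and Jensen's inequality give $(c-\beta^2)H\le B\le cH$.

Let $W_i=(h_i,k_i)$, $1\le i\le n$, have zero sum. Attaching almost optimal trees to the points $Z+W_i$ gives, for every permutation $\tau$,

$$\sum_iB(Z+W_i)\ge nB(Z)+\Big|\sum_i\langle k_{\tau(i)},h_i\rangle\Big|. \tag{9}$$

In particular, $B$ is midpoint convex. Being locally bounded, it is convex and continuous.

*Step 3: a cyclic inequality.* The coercive function $B-\ell$ attains its minimum at some point $(x,\varphi)$. Put $D(h,k)=(B-\ell)(x+h,\varphi+k)$. Then $D\ge D(0,0)\ge0$, and $D$ also satisfies (9).

Take arbitrary $W_1,\dots,W_n$ and a permutation $\tau$. Append $j$ zero vectors, fixed by $\tau$, and let $(\bar h,\bar k)$ be the mean of all $n+j$ vectors. Applying (9) at this mean gives

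$$\sum_{i=1}^nD(W_i)+jD(0,0)\ge(n+j)D(0,0)+\Big|\sum_{i=1}^n\langle k_{\tau(i)},h_i\rangle-(n+j)\langle\bar k,\bar h\rangle\Big|.$$

Since $(n+j)\langle\bar k,\bar h\rangle\to0$ as $j\to\infty$, we obtain

$$\sum_{i=1}^nD(h_i,k_i)\ge\Big|\sum_{i=1}^n\langle k_{\tau(i)},h_i\rangle\Big|. \tag{10}$$

*Step 4: the kernels.* Following Rockafellar's construction for cyclically monotone sets [26], put

$$\kappa_+(h)=\sup\sum_{i=1}^n\big(\langle k_i,h_{i+1}\rangle-D(h_i,k_i)\big).$$

The supremum is over all $n\ge1$ and all chains with $h_1=0$ and $h_{n+1}=h$. This function is convex and satisfies $\kappa_+\ge-D(0,0)$. Closing the chain with the pair $(h,0)$ and applying (10) shows that $\kappa_+(h)\le D(h,0)$.

Extending a chain by one pair gives $\kappa_+(h')\ge\kappa_+(h)+\langle k,h'\rangle-D(h,k)$. Therefore

$$\kappa_+(h)+\kappa_+^*(k)\le D(h,k).$$

It follows that $\kappa_+$ and $\kappa_+^*$ are bounded on bounded sets.

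The function $D(-h,k)$ also satisfies (10). The same construction gives $\kappa_-$ with $\kappa_-(-h)+\kappa_-^*(k)\le D(h,k)$. Finally, set

$$\kappa_1(y)=\kappa_+(y-x)+\langle\varphi,y\rangle,\qquad\kappa_2(y)=\kappa_-(y+x)+\langle\varphi,y\rangle .$$

Let $h=u-x$ and $k=\psi-\varphi$. The linear terms on the left of (7) cancel, leaving

$$\kappa_+(h)+\kappa_+^*(k)+\kappa_-(-h)+\kappa_-^*(k)\le2D(h,k).\qquad∎$$

The first algorithm solves (4). We state it for $C$ in the unit ball, $A$ 1-Lipschitz on $E$, and $\|Au\|_*\le1$ on $C$. The space is an $r$-uniformly convex UMD space.

**Algorithm 1.** *Splitting with inner Tseng steps.*

Take $p=2$, $c=2\beta_2(E)^2$ and

$$\delta=\frac1{2N},\qquad\theta=N^{-(r-2)/2},\qquad\gamma=\frac\theta\mu,\qquad T=\lceil1/\theta\rceil .$$

Set $\ell_0=0$, $\xi=0$ and $\xi^*=0$. For $n=1,\dots,N$ do the following.

1. Obtain $\kappa_1,\kappa_2$ from Lemma 6 with $\ell=\ell_{n-1}$.
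2. Call $C$ with $\partial\kappa_1$, obtaining $\hat y_n$ and $(y_n,v_n)$.
3. For $i=1,\dots,T$, find $x_{ni}$, $x^*\in\partial\varrho(x_{ni})$ and $g_{ni}\in\partial\kappa_2(-x_{ni})$ such that
$$x^*-\gamma g_{ni}=\xi^*-\gamma A\xi .$$
Then replace $\xi^*$ by $x^*-\gamma(Ax_{ni}-A\xi)$, and replace $\xi$ by the point at which the new $\xi^*$ is a subgradient of $\varrho$.
4. Set
$$\ell_n(u,\psi)=\ell_{n-1}(u,\psi)+\frac12\lambda_{y_n,v_n}(u,\psi)+\frac1{2T}\sum_{i=1}^T\lambda_{-x_{ni},g_{ni}}(-u,\psi).$$

Return $z_N=\frac1N\sum_n\hat y_n$.

The equation in step 3 is the optimality condition for minimizing the coercive function $\varrho(x)+\gamma\kappa_2(-x)-\langle\xi^*-\gamma A\xi,x\rangle$ over $E$. It is therefore solvable, and it does not involve $C$.

The other two algorithms solve (1).

**Algorithm 2.** *Parallel Bregman projections.*

Choose $c>\beta_p(E)^2$ and $\delta>0$, and set $\ell_0=0$. For $n=1,\dots,\lfloor N/2\rfloor$ do the following.

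1. Obtain $\kappa_1,\kappa_2$ from Lemma 6 with $\ell=\ell_{n-1}$.
2. Call $P$ with $\partial\kappa_1$, obtaining $\hat y_n$ and $(y_n,v_n)$.
3. Call $Q$ with $\partial\kappa_2^*$, obtaining $\hat v_n$ and $(y_n',v_n')\in\partial\kappa_2$.
4. Set $\ell_n(u,\psi)=\ell_{n-1}(u,\psi)+\frac12\lambda_{y_n,v_n}(u,\psi)+\frac12\lambda_{y_n',v_n'}(-u,\psi)$.

Return the arithmetic means of the $\hat y_n$ and of the $\hat v_n$.

In both algorithms, (2) and (7) give $\ell_n\le B$ by induction. Thus step 1 is always possible.

The last algorithm needs no UMD assumption. With the weights of Lemma 4, define for $0\le n\le N$

$$\Phi_n(Z)=\inf\mathbb E\Big[\mathfrak m_N(E)H(Z_N)-\sum_{j>n}\sigma_jw_j\pi(Z_j)\Big],$$

where the infimum is over martingales $Z_n=Z,Z_{n+1},\dots,Z_N$.

**Lemma 7.** The functions $\Phi_n$ are convex and satisfy $|\Phi_n|\le(\mathfrak m_N(E)+2)H$. Moreover,

$$\Phi_0\ge0,\qquad\Phi_n\ge\Phi_{n-1}+\sigma_nw_n\pi,\qquad\Phi_N=\mathfrak m_N(E)H. \tag{11}$$

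**Proof.** The first relation in (11) is (3). The second follows by taking $Z_n=Z_{n-1}$ in the definition of $\Phi_{n-1}$, and the third is immediate. Iterating them and using $\sum_nw_n=2$ gives the bound on $|\Phi_n|$.

For $n<N$, two martingales can be mixed in their first step, which proves convexity. For $n=N$ convexity is clear. ∎

**Algorithm 3.** *Alternating projections with optimal kernels.*

Choose $\delta>0$ and set $\ell_0=0$. For $n=1,\dots,N$, put $\ell_n=\ell_{n-1}$ if $w_n=0$. Otherwise do the following.

1. Obtain $M_n$ from Lemma 2 applied to
$$\Psi_n(u,\psi)=w_n^{-1}(\Phi_n-\ell_{n-1})(\sigma_nu,\psi).$$
2. If $n$ is odd, call $P$ with $M_n$, obtaining $\hat y_n$. If $n$ is even, call $Q$ with $M_n^{-1}$, obtaining $\hat v_n$. In either case the call also gives $(y_n,v_n)\in M_n$.
3. Set $\ell_n(u,\psi)=\ell_{n-1}(u,\psi)+w_n\lambda_{y_n,v_n}(\sigma_nu,\psi)$.

Return $\big(\sum_{n\text{ odd}}w_n\hat y_n,\ \sum_{n\text{ even}}w_n\hat v_n\big)$.

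If $\ell_{n-1}\le\Phi_{n-1}$, then (11) gives $\Psi_n\ge\pi$. Lemma 2 therefore applies and yields $\ell_n\le\Phi_n$. When $w_n=0$, the same inequality follows directly from (11). By induction, the algorithm is well defined and $\ell_N\le\mathfrak m_N(E)H$.

## 5. Analysis

We begin with the general problem (4).

**Theorem 1.** Let $E$ be an $r$-uniformly convex UMD space, and let $C$ lie in the ball of radius $R$ centered at 0. Let $A$ be monotone and $L$-Lipschitz on $E$, with $\|Au\|_*\le G$ on $C$. After rescaling, Algorithm 1 makes $N$ Bregman projections onto $C$ and at most $4N^{r/2}$ evaluations of $A$. Its output $z_N\in C$ satisfies

$$\mathrm{Gap}(z_N)\le\big(4\beta_2(E)^2+\mu+2\big)\frac{R\max\{G,LR\}}N .$$

**Proof.** Replace $C$ by $C/R$ and $A$ by $x\mapsto A(Rx)/\max\{G,LR\}$. The assumptions of Algorithm 1 then hold. The number of evaluations is $2NT\le4N^{r/2}$.

Fix $u\in C$ and consider one inner step. Write $x=x_{ni}$ and $g=g_{ni}$, and mark the updated values of $\xi,\xi^*$ with a plus sign. Since $\xi^*-\xi^*_+=\gamma(Ax-g)$, the three-point identity gives

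$$\gamma\langle Ax-g,x-u\rangle=d(u,\xi)-d(u,\xi_+)+d(x,\xi_+)-d(x,\xi).$$

Also,

$$d(x,\xi_+)+d(\xi_+,x)=\gamma\langle Ax-A\xi,x-\xi_+\rangle\le\gamma\|x-\xi\|\,\|x-\xi_+\|.$$

For every $t\ge0$ we have $\frac\theta2t^2-t^r\le\frac\theta{2N}$, as is seen by comparing $t$ with $N^{-1/2}$. Lemma 1 now gives

$$d(x,\xi_+)-d(x,\xi)\le\frac1\mu\Big(\theta\|x-\xi\|\,\|x-\xi_+\|-\|x-\xi\|^r-\|x-\xi_+\|^r\Big)\le\frac\gamma N .$$

Summing over all $NT$ inner steps, we get

$$\frac1T\sum_{n,i}\langle Ax_{ni}-g_{ni},x_{ni}-u\rangle\le\frac{\varrho(u)}{\gamma T}+1\le\mu+1. \tag{12}$$

Monotonicity of $A$ implies

$$\lambda_{-x,g}(-u,Au)=\langle g-Au,x-u\rangle-\langle Au,u\rangle\ge-\langle Ax-g,x-u\rangle-\langle Au,u\rangle .$$

Combine this with (5) and (12) to obtain

$$2\ell_N(u,Au)\ge N\langle Au,z_N-u\rangle-2\delta N-\mu-1 .$$

On the other hand, $2\ell_N(u,Au)\le2cH(u,Au)\le4\beta_2(E)^2$. Taking the supremum over $u\in C$ finishes the proof. ∎

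Since every UMD space has an equivalent $r$-uniformly convex norm, we obtain the following.

**Corollary 1.** In every UMD space, problem (4) with bounded $C$ and an operator that is monotone and Lipschitz on the whole space can be solved to gap $\varepsilon$ with $O(1/\varepsilon)$ Bregman projections. The number of operator values is polynomial in $1/\varepsilon$. In $L_p$ and $W_p^m$ with $2<p<\infty$, it is $O(\varepsilon^{-p/2})$.

We turn to the saddle problem.

**Theorem 2.** For every reflexive $E$ and every $N\ge2$,

$$e_N^{\rm conv}(E)\le\frac{4\beta_p(E)^2}{N-1},\qquad e_N^{\rm mon}(E)\le\mathfrak m_N(E).$$

Moreover, $e_N^{\rm conv}(L_p(0,1))\le\mathfrak m_N(\mathbb R)$.

**Proof.** Let $u\in P$ and $\psi\in Q$, so that $H(u,\psi)\le1$. Denote the output by $(x,\varphi)$.

For the first estimate we may assume $\beta_p(E)<\infty$. Run Algorithm 2 and put $k=\lfloor N/2\rfloor$. By (5) and (6),

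$$k\big(\langle\psi,x\rangle-\langle\varphi,u\rangle-4\delta\big)\le2\ell_k(u,\psi)\le2c .$$

Let $\delta\downarrow0$ and $c\downarrow\beta_p(E)^2$.

For Algorithm 3, the same inequalities give

$$\langle\psi,x\rangle-\langle\varphi,u\rangle-4\delta\le\ell_N(u,\psi)\le\mathfrak m_N(E).$$

This proves the second estimate.

For $E=L_p(0,1)$, run Algorithm 3 pointwise, with the weights and potentials of the space $\mathbb R$. The state is an affine function $\ell_n(\omega;s,t)$ of $(s,t)\in\mathbb R^2$. Its coefficients of $s$ and $t$ and its constant term belong to $L_q$, $L_p$ and $L_1$, respectively. We maintain $\ell_n(\omega;\cdot)\le\Phi_n$ almost everywhere.

We must show that step 1 can be carried out with a subdifferential on $L_p$. Let $n$ be odd. For even $n$, exchange the two variables and the exponents $p,q$. The function in step 1 is now a convex function $\Psi_\omega$ satisfying

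$$st\le\Psi_\omega(s,t)\le c_1(|s|^p+|t|^q)+F(\omega),\qquad1\le F\in L_1 .$$

Define

$$b_\omega(y)=\inf_{s>y,\ t\in\mathbb R}\frac{\Psi_\omega(s,t)-ty}{s-y}=\inf_{s>y,\ t\in\mathbb R}\Big(t+\frac{\Psi_\omega(s,t)-st}{s-y}\Big).$$

The second expression shows that $b_\omega$ is nondecreasing. The infimum may be restricted to rational $s,t$, so $b$ is jointly measurable.

The function $\Psi_\omega(s,t)-ty$ is convex in $(s,t)$ and nonnegative on the line $s=y$. Hence, for $s_1<y<s_2$ and all $t_1,t_2$,

$$\frac{\Psi_\omega(s_2,t_2)-t_2y}{s_2-y}\ge-\frac{\Psi_\omega(s_1,t_1)-t_1y}{y-s_1}.$$

Thus $b_\omega(y)$ is finite, and $v=b_\omega(y)$ satisfies

$$\Psi_\omega(s,t)\ge v(s-y)+ty\qquad\forall(s,t). \tag{13}$$

The set of pairs $(y,v)$ satisfying (13) is closed, and its sections at fixed $y$ are intervals. It therefore contains the whole graph of $\partial\kappa_\omega$, where $\kappa_\omega(y)=\int_0^yb_\omega$.

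Taking $t=0$ and $s=y\pm(|y|+F^{1/p})$ in (13) gives $|v|\le c_2(|y|+F^{1/p})^{p-1}$. Consequently,

$$\kappa(y)=\int_0^1\kappa_\omega(y(\omega))\,d\omega$$

is convex and bounded on bounded subsets of $L_p$. Its subgradients are exactly the measurable pointwise selections of $\partial\kappa_\omega(y(\omega))$.

Use $M_n=\partial\kappa$. By (13), the pointwise update preserves $\ell_n\le\Phi_n$, and its coefficients stay in the required spaces. Integrating the final inequality $\ell_N\le\mathfrak m_N(\mathbb R)H$ and applying (5) and (6) proves the third estimate. ∎

The next theorem shows that Algorithm 3 is optimal in Bochner spaces.

**Theorem 3.** Let $Y$ be reflexive, $E=L_p(Y)$ and $N\ge2$. Then $e_N^{\rm mon}(E)\ge\mathfrak m_N(Y)$.

**Proof.** Fix a deterministic method and a number $\varepsilon<\mathfrak m_N(Y)$. For some $\eta>0$ there is a martingale $(f_n,\varphi_n)_{n\le N}$ in $Y\times Y^*$ with

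$$\|f_N\|_p\le1-\eta,\qquad\|\varphi_N\|_q\le1-\eta,\qquad\min_{n\text{ odd}}a_n-\max_{n\text{ even}}a_n\ge\varepsilon .$$

If the first projection is onto $P$, let $I_P$ be the odd indices and $I_Q$ the even indices in $\{1,\dots,N\}$. Otherwise exchange the two parities and replace $\varphi_n$ by $-\varphi_n$. In both cases the index 1 belongs to the set queried first, and

$$a_n-a_k\ge\varepsilon\qquad(n\in I_P,\ k\in I_Q). \tag{14}$$

*Realizing the martingale.* While answering the queries, we realize its filtration by successively finer partitions of $(0,1)$ with the prescribed probabilities. Once the $n$-th partition is chosen, $f_n$ and $\varphi_n$ become elements of $E$ and $E^*$. The first partition is arbitrary.

We also keep finite lists of recorded vectors $v\in E^*$ and $z\in E$. Each new partition is chosen so that

$$\langle v,f_{n+1}-f_n\rangle=0,\qquad\langle\varphi_{n+1}-\varphi_n,z\rangle=0 \tag{15}$$

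for all vectors recorded so far. To achieve this, apply Lemma 3 on each atom, with the conditional probabilities of its children. Use Lebesgue measure and the measures with densities $\langle v(\omega),h\rangle$ and $\langle k,z(\omega)\rangle$. Here $h$ and $k$ range over the finitely many values of the increments. Since the increments have conditional mean zero, (15) follows.

*Answering the queries.* Let $l$ be the current level, initially 1. Suppose the method asks for a projection onto $P$ with kernel $K$. If $l\notin I_P$, realize the next level and increase $l$ by one. Return the projection $\hat y$ onto

$$\operatorname{conv}\{f_n:n\in I_P,\ n\le l\},$$

and record $v=K\hat y$. Treat queries to $Q$ symmetrically. The first query does not increase $l$, and each later one increases it by at most one. Thus $l\le N$ throughout.

*Completing the sets.* Let $(x,\varphi)$ be the output. Realize all remaining levels. Choose unit vectors $e\in Y$ and $e^*\in Y^*$ with $\langle e^*,e\rangle=1$.

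By Lemma 3 there is a function $\chi:(0,1)\to\{-1,1\}$ with mean zero on every atom of the last partition, such that

$$\langle v,\chi e\rangle=\langle\chi e^*,z\rangle=\langle\varphi,\chi e\rangle=\langle\chi e^*,x\rangle=0$$

for all recorded $v,z$. Put $f_\circ=f_N+\eta\chi e$ and $\varphi_\circ=\varphi_N+\eta\chi e^*$, and define

$$P=\operatorname{conv}\big(\{f_n:n\in I_P\}\cup\{f_\circ\}\big),\qquad Q=\operatorname{conv}\big(\{\varphi_n:n\in I_Q\}\cup\{\varphi_\circ\}\big).$$

Both sets lie in the unit balls.

Consider an answer $\hat y$ given at level $l\in I_P$, with recorded vector $v$. By (15) and the choice of $\chi$, each vertex $f$ of $P$ added after that answer satisfies

$$\langle v,f-\hat y\rangle=\langle v,f_l-\hat y\rangle\ge0 .$$

So $\hat y$ is also the projection onto the final set $P$. The same holds for $Q$. Hence the simulated run is the actual run of the method on $(P,Q)$.

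*Estimating the gap.* If the output is infeasible, there is nothing to prove. Otherwise, the functional $\chi e^*$ vanishes at $x$ and at every $f_n$, but equals $\eta$ at $f_\circ$. Therefore $x\in\operatorname{conv}\{f_n:n\in I_P\}$. Similarly, $\varphi\in\operatorname{conv}\{\varphi_k:k\in I_Q\}$.

The martingale property gives $\langle\varphi_\circ,f_n\rangle=a_n$ and $\langle\varphi_k,f_\circ\rangle=a_k$. By (14),

$$\mathrm{Gap}(x,\varphi)\ge\langle\varphi_\circ,x\rangle-\langle\varphi,f_\circ\rangle\ge\varepsilon .\qquad∎$$

It remains to determine the growth of $\mathfrak m_N$.

**Theorem 4.** For every reflexive $Y$,

$$\mathfrak m_N(Y)\le\frac{\beta_p(Y)}{N-1},\qquad\lim_{N\to\infty}N\,\mathfrak m_N(Y)=\beta_p(Y).$$

The limit formula includes the case $\beta_p(Y)=\infty$.

**Proof.** For an admissible martingale, $a_n-a_{n-1}=\mathbb E\langle\varphi_N,df_n\rangle$. Hence

$$(N-1)\Big(\min_{n\text{ odd}}a_n-\max_{n\text{ even}}a_n\Big)\le\sum_{n=2}^N\sigma_n(a_n-a_{n-1})=\mathbb E\Big\langle\varphi_N,\sum_{n=2}^N\sigma_n\,df_n\Big\rangle\le\beta_p(Y).$$

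For the reverse estimate, fix $0<\beta'<\beta_p(Y)$. By the definition of $\beta_p$ and duality, there is a martingale $(f_j,\varphi_j)_{j\le k}$ with $\|f_k\|_p\le1$, $\|\varphi_k\|_q\le1$ and

$$\sum_{j=1}^k|b_j|>\beta',\qquad b_j=\mathbb E\langle d\varphi_j,df_j\rangle .$$

Multiply both components by one independent symmetric sign, revealed at time 1. We may then assume that the martingale starts from $f_0=\varphi_0=0$.

We now slow this martingale down. Adjoin an independent label $(\zeta,s)$, uniformly distributed on $\{-1,1\}\times[0,1]$ and known from the start. For a set $S$ of labels, let $Z_{j,S}$ equal $(f_j,\zeta\varphi_j)$ on $S$ and $(f_{j-1},\zeta\varphi_{j-1})$ off $S$.

Let $S$ increase from the empty set to the full set, successively for $j=1,\dots,k$. The resulting variables are conditional expectations of $(f_k,\zeta\varphi_k)$ along an increasing filtration. Since $\mathbb E\zeta=0$,

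$$\mathbb E\,\pi(Z_{j,S})=b_j\,\mathbb E[\zeta1_S].$$

Put $\varepsilon=\beta'/(N+2k)$. At a stage with $b_j\ne0$, enlarge $S$ by pieces of probability $\varepsilon/|b_j|$. Take them alternately from $\{\zeta=\operatorname{sign}b_j\}$ and from its complement, for $\lfloor|b_j|/(2\varepsilon)\rfloor$ pairs of pieces. Then pass to the next stage.

Keep only the variables obtained immediately after adding these pieces. They form a martingale whose values of $\mathbb E\pi$ are $\varepsilon,0,\varepsilon,0,\dots$. Only finitely many sets of labels are involved, so it is defined on a finite probability space. Its length is

$$2\sum_{j=1}^k\Big\lfloor\frac{|b_j|}{2\varepsilon}\Big\rfloor\ge\frac{\beta'}\varepsilon-2k=N .$$

Its first $N$ terms show that $\mathfrak m_N(Y)\ge\beta'/(N+2k)$. Let $N\to\infty$ and then $\beta'\uparrow\beta_p(Y)$. ∎

Theorems 2–4 and Lemma 4 give the main characterization.

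**Corollary 2.** Let $Y$ be reflexive, $1<p<\infty$ and $E=L_p(0,1;Y)$. Then

$$e_N^{\rm mon}(E)=\mathfrak m_N(Y)\quad(N\ge2),\qquad\lim_{N\to\infty}Ne_N^{\rm mon}(E)=\beta_p(Y),$$

and

$$\beta_p(Y)\le\liminf_{N\to\infty}Ne_N^{\rm conv}(E)\le\limsup_{N\to\infty}Ne_N^{\rm conv}(E)\le4\beta_p(Y)^2 .$$

In particular, for either class of kernels, deterministic methods that project onto $P$ and $Q$ separately can solve (1) with $O(1/\varepsilon)$ projections if and only if $Y$ is a UMD space.

**Corollary 3.** For $E=L_p(0,1)$, $1<p<\infty$, we have $e_N^{\rm conv}(E)=e_N^{\rm mon}(E)=\mathfrak m_N(\mathbb R)$ for all $N\ge2$, and

$$\lim_{N\to\infty}Ne_N^{\rm conv}(E)=\max\Big\{p-1,\frac1{p-1}\Big\}.$$

For $p=2$, the minimax gap is exactly $1/(N-1)$.

For the last assertion, the upper bound follows from $\beta_2(\mathbb R)=1$. For the lower bound, take $f_1=\varphi_1=0$, $df_n=\chi_n/\sqrt{N-1}$ and $d\varphi_n=\sigma_ndf_n$ for $n\ge2$, where the $\chi_n$ are independent symmetric signs.

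**Remark 1.** There are superreflexive spaces without the UMD property [21, 27]. Give such a space $Y$ a uniformly convex and uniformly smooth norm. Then $L_2(Y)\times L_2(Y^*)$, with the $\ell_2$-sum norm, has both properties, while $Ne_N^{\rm mon}(L_2(Y))\to\infty$. Thus uniform convexity and uniform smoothness alone do not give the estimate $O(1/\varepsilon)$ in our model. It fails even for the known linear operator of problem (1), whatever kernels are used on the two sets.

## 6. Conclusions

For the number of projections, the 2-uniform convexity assumed in [1] can be replaced by the UMD property. This requires that the kernels may vary and that the operator be monotone and Lipschitz on the whole space. The result covers $L_p$ and $W_p^m$ for all $1<p<\infty$.

For bilinear saddle problems in reflexive Bochner spaces, with deterministic methods and separate projections, the UMD property is also necessary. With monotone kernels, and with Bregman projections in scalar $L_p$, the UMD constant is the exact leading constant of the complexity.

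Two groups of questions remain. First, our kernels are not given by closed formulas, and we do not estimate the arithmetic cost of a projection. The computational question raised in [1] therefore stays open. Second, we do not know whether the converse extends to randomized methods, to convex kernels that couple $P$ and $Q$, or to reflexive spaces that are not Bochner spaces. We also do not know the exact leading constant for convex kernels in a general Bochner UMD space.
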